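# Variance Inflation and Uniform Calibration of the Gaussian Mixture NPMLE

Claude

*Autonomous unpublished manuscript*

## Abstract

If the Gaussian mixture NPMLE returns $m$ atoms, must the population have at least $m$ components? With a correctly specified variance, this inference fails even for a single Gaussian. We prove that inflating the fitted variance makes it valid, uniformly and in finite samples. The data come from a $k$-component Gaussian mixture on the line whose variances, possibly unequal, are at most $1-\varepsilon$. The fit is the unrestricted location-mixture NPMLE with component variance $t\ge1$.

With probability at least $1-n^{-c\varepsilon}$, the fit has at most $k$ atoms for every $t\ge1$ simultaneously. If the means are bounded, this requires no condition on $k$, the weights, or the separation. For arbitrary means and weights at least $n^{-c\varepsilon}$, it holds once the inflation factor exceeds an absolute constant, and it holds for small inflation unless the means are locally crowded. For bounded order and bounded means, the atom count is an asymptotically valid lower confidence bound exactly when $\varepsilon=n^{-o(1)}$. The phenomenon is one-dimensional: in the plane, three components can produce four atoms at every level of inflation.

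## 1 Introduction

What does the support size of a mixture NPMLE say about the number of components in the population? The estimator solves a concave problem with no bound or penalty on its support, and it is tempting to read each of its atoms as a latent class. The support bound of order $\log n$ due to Polyanskiy and Wu [PW20] does not justify this reading. The recent manuscript [VM26] shows that it is wrong for a single Gaussian: at the correct variance, the fit has more than one atom with probability tending to one. That work also finds a remedy in this case. For $\mathcal N(0,1-\varepsilon_n)$ data and unit fitted variance, the probability of exactly one atom tends to one if and only if $\varepsilon_n=n^{-o(1)}$.

The analysis in [VM26] uses two features of the one-atom problem. The candidate maximizer is explicit, and its optimality is monotone in the fitted variance. With several components there is no explicit candidate, and monotonicity is false [VM26, Proposition 1.8]. A confidence statement must also be uniform. It has to cover components that are about to merge, components that are about to vanish, and collections of narrow components that imitate a wider Gaussian. There is then no single limiting fit around which to expand.

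We show that the inflated atom count is nevertheless a lower confidence bound for the number of components. Let $X_1,\dots,X_n$ be i.i.d. from

$$P=\sum_{j=1}^k w_j\,\mathcal N(\mu_j,\sigma_j^2),\qquad w_j>0,\qquad 0<\sigma_j^2\le 1-\varepsilon,\qquad 0<\varepsilon<1. \tag{1.1}$$

Write $\phi_t$ for the $\mathcal N(0,t)$ density and $\phi=\phi_1$. Let $\widehat G_{X,t}$ maximize $\sum_i\log(\phi_t*G)(X_i)$ over all probability measures $G$ on $\mathbb R$. This maximizer is unique and finitely supported [Lin83, LR93]. Denote its number of atoms by $K_X(t)$.

The first theorem bounds the whole variance path by the true number of components. None of its constants depends on $k$.

**Theorem 1.1.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $P$ satisfy (1.1), let $\varepsilon^4\log n\ge C_*$, and suppose that at least one of the following holds.*

*(a) The means lie in an interval of length $c_*\varepsilon^2\sqrt{\log n}$.*

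*(b) All weights are at least $n^{-c_*\varepsilon}$, and each interval of length $\sqrt{\log n}$ contains $\mu_j$ for at most $c_*\varepsilon^2\log n$ indices $j$.*

*(c) All weights are at least $n^{-c_*\varepsilon}$, and $1-\varepsilon\le c_*$.*

*Then*

$$\mathbb P\{K_X(t)\le k\ \text{ for every } t\ge1\}\ \ge\ 1-n^{-c_*\varepsilon}. \tag{1.2}$$

*Under the weight condition alone, (1.2) holds with $k$ replaced by $C_*k/\varepsilon^2$.*

Case (a) covers the usual compact parameter space with no assumption on order, weights, or separation. Case (c) allows polynomially many components in an arbitrary configuration. Because (1.2) is simultaneous in $t$, the fitted variance may be chosen after seeing the data. One regime is not settled here. When the inflation is small and the means are both widely spread and locally crowded, we obtain only the last assertion, and we do not know whether its factor $C_*/\varepsilon^2$ can be removed.

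For bounded order, the inflation can be much smaller. The next theorem shows that the critical scale for one Gaussian is also the critical scale for uniform validity over finite mixtures. Write $k(P)$ for the least number of components in a representation of $P$.

**Theorem 1.2.** *Fix $k_0\ge1$ and $M\ge0$. Let $\mathcal P_n$ consist of all mixtures (1.1) with $\varepsilon=\varepsilon_n$, at most $k_0$ components, and means in $[-M,M]$. Then*

$$\sup_{P\in\mathcal P_n}\mathbb P\Big\{\sup_{t\ge1}K_X(t)>k(P)\Big\}\longrightarrow0$$

*if and only if $\varepsilon_n=n^{-o(1)}$.*

The bound is attained when the components can be resolved. In particular, comparable weights and a constant separation suffice even when $k$ is a power of $n$.

**Corollary 1.3.** *(1) Suppose that $\varepsilon^4\log n\ge C_*$, all weights are at least $n^{-c_*\varepsilon}$, and the means are separated by*

$$\Delta\ge C_*\sqrt{\log(2w_{\max}/w_{\min})}.$$

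*With probability at least $1-n^{-c_*\varepsilon}$, we have $K_X(1)=k$, with one atom at distance less than $\Delta/2$ from each mean.*

*(2) Let $P$ be a fixed mixture of $k$ distinct Gaussians with common variance $\sigma^2>0$. Let $\widehat\sigma$ be a consistent estimator of $\sigma$ with $\mathbb P\{\widehat\sigma\ge\sigma\}\to1$. If $\varepsilon_n\to0$ and $\varepsilon_n=n^{-o(1)}$, then*

$$\mathbb P\{K_X(\widehat\sigma^2/(1-\varepsilon_n))=k\}\longrightarrow1.$$

In part (2) one may take $\widehat\sigma=\sigma$ when the variance is known. Otherwise one may use the neighborhood estimator in [KS26, Section 2].

Two counterexamples delimit Theorem 1.1. The weight condition is sharp up to the constant in its exponent, and the restriction to the line is necessary.

**Proposition 1.4.** *Fix $\varepsilon\in(0,1)$.*

*(1) If $\varepsilon<\beta<1$, the equal-weight mixture of $\mathcal N(jn,1-\varepsilon)$, $1\le j\le k=\lceil n^\beta\rceil$, satisfies $\mathbb P\{K_X(1)>k\}\to1$.*

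*(2) There is an equal-weight mixture of three Gaussians on $\mathbb R^2$, each with covariance $(1-\varepsilon)I$, for which the identity-covariance NPMLE has at least four support points with probability tending to one.*

Both theorems rest on a deterministic inequality. Let $g$ be the fitted density at unit variance and $P_n$ the empirical measure. If the fit has $k+1$ atoms, then some nonzero combination $h$ of the Gaussian kernels at those atoms and their derivatives satisfies

$$\tfrac12\|\phi_\tau*h\|_1\le\int\frac hg\,d(P-P_n),\qquad \tau=\frac{1-\varepsilon}{\varepsilon}. \tag{1.3}$$

The right side is a sampling error. The left side involves neither $P$ nor the fitted weights, which is the source of uniformity. It can be small relative to $h$ only if $h$ oscillates rapidly, and this requires many fitted atoms in a short interval. The three cases of Theorem 1.1 correspond to three ways of excluding such an interval.

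### 1.1 Preliminaries

#### 1.1.1 Notation

Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change. We put $L=\sqrt{2\log n}$ and $Qf=\int f\,dQ$. Norms $\|\cdot\|_p$ refer to Lebesgue measure, and $\|h\|_{1,1}=\|h\|_1+\|h'\|_1$. Note that $\|h\|_\infty\le\|h\|_{1,1}$.

For a finite set $\Lambda\subset\mathbb R$, define

$$V_\Lambda=\operatorname{span}\{\phi(\cdot-\theta),\ \phi'(\cdot-\theta):\theta\in\Lambda\}.$$

Each $h\in V_\Lambda$ equals $\phi*\nu$ for a unique combination $\nu$ of the distributions $\delta_\theta,\delta'_\theta$ with $\theta\in\Lambda$. For $\ell\ge1$, call $\Lambda$ *$\ell$-sparse* if every interval of length $\ell$ contains at most $\ell^2$ of its points. Any set of at most $\ell^2$ points is $\ell$-sparse.

#### 1.1.2 Consequences of optimality

Let $G=\widehat G_{X,1}$ and $g=\phi*G$, and put

$$D(\theta)=\int\frac{\phi(x-\theta)}{g(x)}\,P_n(dx),\qquad a(x)=\sqrt{-2\log\big(\sqrt{2\pi}\,g(x)\big)}.$$

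The Karush–Kuhn–Tucker (KKT) conditions [Lin83] state that $D\le1$ on $\mathbb R$, with equality at each atom of $G$. Hence $D'$ vanishes at each atom. We record three consequences.

**Lemma 1.5.** *(i) If $I$ is an interval of length at most one, then $\int_I g^{-1}dP_n\le3$. Every atom lies within distance $3$ of an observation.*

*(ii) We have $|g'|\le ag$, and $a$ is $1$-Lipschitz.*

*(iii) The function $D$ is entire, and $|D(\theta+i\xi)|\le e^{\xi^2/2}$ for real $\theta,\xi$. If $[z-\rho,z+\rho]$ contains $N$ atoms, then*

$$|D(\zeta)-1|\le2^{1-N}e^{25\rho^2}\qquad(\zeta\in\mathbb C,\ |\zeta-z|\le2\rho).$$

*Proof.* For (i), evaluate $D$ at the midpoint of $I$ and use $\phi(1/2)>1/3$. If no observation is within distance $3$ of $\theta$, it follows that $D(\theta)\le6\sum_{m\ge3}\phi(m)<1$.

The first inequality in (ii) is from [JZ09]. Since $g'(x)/g(x)$ is the posterior mean of $\theta-x$, Jensen's inequality gives

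$$e^{(g'/g)^2/2}\le\frac1{\sqrt{2\pi}\,g}=e^{a^2/2}.$$

Thus $|(a^2)'|\le2a$, which gives the Lipschitz bound.

The growth bound in (iii) follows from $|\phi(x-i\xi)|=\phi(x)e^{\xi^2/2}$. For the last claim, divide $D-1$ by the monic polynomial vanishing at the $N$ atoms, and apply the maximum principle on $|\zeta-z|\le7\rho$. Each linear factor has modulus at least $6\rho$ on the boundary and at most $3\rho$ on the smaller disc. ∎

### 1.2 Related literature

The NPMLE goes back to Kiefer and Wolfowitz [KW56], and its convex geometry to Lindsay [Lin83]. Polyanskiy and Wu [PW20] bounded its support by counting complex zeros, and Lemma 1.5(iii) is a form of their argument. Han, Shen and Wu [HSW26] obtain support bounds in every dimension. For the compactly constrained NPMLE under a finite mixture, they show that the atom count is bounded in probability. Zhang and Volgushev [ZV26] study statistical adaptation in that setting. These results concern a correctly specified variance and do not bound the count by $k$. The closest earlier work is [VM26], which introduces the calibration question and finds the exact limit law for one Gaussian. We use it only for the necessity assertion in Theorem 1.2.

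Donoho [Don88] explained why nonparametric inference on mixture complexity must be one-sided, and constructed lower bounds by minimizing complexity over a confidence neighborhood. Penalized likelihood gives consistent order estimates [GvH13]. For a known common covariance, Gassiat and Naulet [GN26] obtain minimax error bounds with a spectral estimator. Convex methods from super-resolution can also recover the exact number of atoms at small noise [DGMM21, Duv20]. We make no claim of minimax resolution. Our results concern the unpenalized NPMLE itself and require only an upper bound on the component variances. Other uses of an inflated variance appear in rate–distortion theory [Ros94] and smooth empirical Bayes estimation [KS26].

The sign-counting tools in Section 2 are classical [KS66, Kar68], and Lindsay and Roeder [LR93] applied them to mixture likelihoods. The device of adding components one at a time along the heat flow is due to Kalai, Moitra and Valiant [KMV10]. A related sign count for the population likelihood gradient appears in [EM26]. Such counts do not by themselves survive sampling noise, and (1.3) supplies the quantitative form needed here. The estimates in Section 3 are in the spirit of Turán-type inequalities for exponential sums [Naz93].

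## 2 The Overcounting Inequality

This section proves (1.3). We allow the comparison mixture to have any total mass, and we allow it to be truncated to an interval. The first extension will localize the argument, and the second will handle the sample extremes.

**Proposition 2.1.** *Let $0<s<1$ and $\tau=s/(1-s)$. Let $f$ be a positive combination of $k\ge0$ Gaussian densities with variances at most $s$, and let $J\subset\mathbb R$ be an interval. If $\Lambda$ is a set of $k+1$ atoms of the unit-variance NPMLE, then some nonzero $h\in V_\Lambda$ satisfies*

$$\frac12\|\phi_\tau*h\|_1+\frac12\int_{J^c}|h|\ \le\ \int_J\frac{hf}{g}-P_n\frac hg .$$

We first compare a finite mixture with an arbitrary wider mixture.

**Lemma 2.2.** *If $f$ is as in Proposition 2.1 and $H$ is positive and integrable, then $f-\phi_s*H$ is not identically zero and has at most $2k$ sign changes.*

*Proof.* Say that a finite signed measure has at most $m$ sign changes if it has constant weak sign on each of $m+1$ intervals partitioning $\mathbb R$. Single points count as intervals. Adding a point mass raises this number by at most two. Gaussian convolution does not raise it, by the variation-diminishing property [Kar68, Chapter 5].

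The case $k=0$ is immediate. Otherwise write $f=\sum_jw_j\phi_{s_j}(\cdot-\mu_j)$ with $s=s_0\ge s_1\ge\dots\ge s_k>0$. With the convention $\phi_0=\delta_0$, define

$$\nu_0=-H\,dx,\qquad \nu_j=\phi_{s_{j-1}-s_j}*\nu_{j-1}+w_j\delta_{\mu_j}.$$

Then $f-\phi_s*H=\phi_{s_k}*\nu_k$ has at most $2k$ sign changes. It is nonzero because $\nu_k$ has a positive atom and Gaussian convolution is injective. ∎

The lemma holds for every $H$. We exploit this freedom by perturbing the fitted mixture and then separating a convex set from the origin.

*Proof of Proposition 2.1.* Put $H_0=\phi_{1-s}*G$, so that $g=\phi_s*H_0$. For measurable $b_1,b_2$ with supremum norm less than $1/2$, define

$$F_b=f\mathbf 1_J-\phi_s*\{(1+b_1)H_0\}-b_2\,g\mathbf 1_{J^c}.$$

The convolution term is at least $g/2$, and $f/g\to0$ at infinity. By Lemma 2.2, the function $f-\phi_s*\{(1+b_1)H_0\}$ is therefore nonnegative on a union of at most $k$ bounded intervals and nonpositive elsewhere. The function $F_b$ agrees with it on $J$ and is negative off $J$. Hence $F_b$ is not almost everywhere zero, and it changes sign at $p\le2k$ points.

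Write $\Lambda=\{\theta_1,\dots,\theta_{k+1}\}$. The space $V_\Lambda/\phi$ has the ordered basis

$$e^{\theta_1x},\ xe^{\theta_1x},\ e^{\theta_2x},\ xe^{\theta_2x},\ \dots.$$

A nonzero combination of the first $p+1$ elements has at most $p$ real zeros, counted with multiplicity [KS66, Chapter I]. Choose one that vanishes at the $p$ sign changes of $F_b$. These zeros are then simple and there are no others. Thus

$$T_b(h)=\int\frac{hF_b}{g}$$

is a nonzero linear functional on $V_\Lambda$. The integral converges because $\Lambda$ consists of atoms of $G$, so that $h/g$ grows at most linearly.

The functionals $T_b$ form a convex subset of the finite-dimensional space $V_\Lambda^*$, and this subset omits the origin. There is consequently a nonzero $h\in V_\Lambda$ with $T_b(h)\ge0$ for all $b$. Put $u=h/g$. Optimizing over $b_1$ and $b_2$ gives

$$\frac12\int|\phi_s*u|\,H_0+\frac12\int_{J^c}|h|\le\int_Juf-\int h. \tag{2.1}$$

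The equations $D=1$ and $D'=0$ on $\Lambda$ say that $\int h=P_nu$.

It remains to remove $G$ from the first term of (2.1). For fixed $\theta$, the substitution $y=\theta+(1-s)(z-\theta)$ gives

$$\phi_s(x-y)\,\phi_{1-s}(y-\theta)\,dy=\phi(x-\theta)\,\phi_\tau(z-x)\,dz.$$

Therefore

$$\begin{aligned}\int|\phi_s*u|\,H_0&=\iint\Big|\int u(x)\phi(x-\theta)\phi_\tau(z-x)\,dx\Big|\,dz\,G(d\theta)\\&\ge\int\Big|\int u(x)g(x)\phi_\tau(z-x)\,dx\Big|\,dz=\|\phi_\tau*h\|_1.\end{aligned}$$

Substitution in (2.1) completes the proof. ∎

## 3 Gaussian Sums with Sparse Centers

This section bounds the left side of (1.3) from below. Fitted atoms may be arbitrarily close, so the coefficients of $h$ cannot be controlled. We use interpolation to estimate the action of $\nu$ on analytic functions.

**Lemma 3.1.** *Let $\Lambda$ be $\ell$-sparse and let $h=\phi*\nu\in V_\Lambda$. Let $U$ be the union of the closed complex discs of radius $\ell$ centered at the points of $\Lambda\cup(-\Lambda)$. If $\varphi$ is analytic near $U$, then*

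$$|\langle\nu,\varphi\rangle|\le e^{C\ell^2}\,\sup_{\zeta\in U}\big\{|\varphi(\zeta)|e^{|\zeta|^2/3}\big\}\int|h(x)|e^{-x^2/8}\,dx.$$

*Proof.* By homogeneity, assume that the supremum is at most one. Set

$$B(z)=\prod_{\theta\in\Lambda}\Big(\frac{\theta^2-z^2}{\theta^2+\ell^2}\Big)^2.$$

Grouping the nodes according to $(m-1)\ell\le|\theta|<m\ell$ gives

$$\log|B(z)|\le4\ell^2\sum_{m\ge1}\log\Big(1+\frac{2|z|^2}{m^2\ell^2}\Big)\le C\ell|z|. \tag{3.1}$$

For a lower bound, take $\zeta\in\partial U$ and put $r=|\zeta|+\ell$. Both $|\zeta-\theta|$ and $|\zeta+\theta|$ are at least $\ell$, and the larger is at least $|\theta|$. For the at most $5r\ell$ nodes with $|\theta|\le2r$, the ratio $|\theta^2-\zeta^2|/(\theta^2+\ell^2)$ is thus at least $\ell/(4r)$. For the other nodes it is at least $1-r^2/\theta^2$, and $\sum_{|\theta|>2r}\theta^{-2}\le C\ell/r$. Hence

$$-\log|B(\zeta)|\le C\ell r\log(4r/\ell)\le C\ell^2+|\zeta|^2/24. \tag{3.2}$$

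Let $p$ be the polynomial interpolating $\varphi(\zeta)e^{\zeta^2/4}$ at the zeros of $B$, with multiplicity. Hermite's formula is

$$p(z)=\frac1{2\pi i}\oint_{\partial U}\frac{\varphi(\zeta)e^{\zeta^2/4}}{B(\zeta)}\cdot\frac{B(\zeta)-B(z)}{\zeta-z}\,d\zeta.$$

By (3.1) and Cauchy's estimate, the divided difference is at most $e^{C\ell(1+|z|+|\zeta|)}$ in modulus. The first fraction is at most $e^{C\ell^2-|\zeta|^2/24}$ by (3.2). Summing over the circular arcs of $\partial U$ and using sparsity, we obtain

$$|p(z)|\le e^{C\ell^2+C\ell|z|}.$$

The function $H(z)=p(z)e^{-z^2/4}$ agrees with $\varphi$ to first order on $\Lambda$. Let $Z,Z'$ be independent standard normal variables and put $m(x)=\mathbb EH(x+iZ)$. The mean value property gives

$$(\phi*m)(\theta)=\mathbb EH(\theta+Z'+iZ)=H(\theta).$$

Thus $\langle\nu,\varphi\rangle=\int hm$. Finally,

$$|m(x)|\le e^{C\ell^2}\int e^{C\ell(|x|+|y|)-(x^2+y^2)/4}\,dy\le e^{C\ell^2-x^2/8},$$

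which proves the lemma. ∎

Take $\varphi=\phi_{1/2}$, apply the lemma to every translate of $\nu$, and integrate over the translation. This gives

$$\|\phi_{1/2}*\nu\|_1\le e^{C\ell^2}\|h\|_1. \tag{3.3}$$

If in addition $\Lambda\subset[z-\ell,z+\ell]$, translate $z$ to the origin and take $\varphi=\phi(x-\cdot)$. The result is

$$|h(x)|\le e^{C\ell^2-(x-z)^2/4}\|h\|_1. \tag{3.4}$$

By (3.3), frequencies much larger than $\ell$ contribute little to $h$. This limits the loss under further smoothing. It will be important that the exponent in the next bound is proportional to $\tau$.

**Lemma 3.2.** *If $\Lambda$ is $\ell$-sparse, $h\in V_\Lambda$, and $\tau>0$, then*

$$\|h\|_{1,1}\le C\ell^2e^{C\tau\ell^2}\|\phi_\tau*h\|_1.$$

*Proof.* Fix a smooth even function $\chi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. For $\Omega\ge1$, define kernels by their Fourier transforms,

$$\widehat\kappa_1(\xi)=e^{\tau\xi^2/2}\chi(\xi/\Omega),\qquad\widehat\kappa_2(\xi)=e^{-\xi^2/4}\{1-\chi(\xi/\Omega)\}.$$

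Then $h=\kappa_1*\phi_\tau*h+\kappa_2*\phi_{1/2}*\nu$. Apply the bound $\|\kappa\|_1\le C(\|\widehat\kappa\|_2+\|\widehat\kappa'\|_2)$ to each kernel and to its derivative. This yields

$$\|\kappa_1\|_{1,1}\le C\Omega^2e^{3\tau\Omega^2},\qquad\|\kappa_2\|_{1,1}\le Ce^{-\Omega^2/8}.$$

Young's inequality and (3.3) now give

$$\|h\|_{1,1}\le C\Omega^2e^{3\tau\Omega^2}\|\phi_\tau*h\|_1+Ce^{C\ell^2-\Omega^2/8}\|h\|_1.$$

Take $\Omega$ to be a large absolute multiple of $\ell$ and absorb the last term. ∎

## 4 The Finite-Sample Bound

This section proves Theorem 1.1. We first bound the sampling error in (1.3) for every $h$. We then prove local sparsity of the fitted support and apply Lemma 3.2.

Write $X_i=\mu_{j(i)}+\sigma_{j(i)}Z_i$, where $j(i)$ is the component label and $Z_i$ is standard normal. Let $\mathcal E$ be the event that $\max_i|Z_i|\le(1+\varepsilon/16)L$ and

$$|(P_n-P)(I)|\le C\bigg(\sqrt{\frac{P_n(I)\log n}{n}}+\frac{\log n}{n}\bigg)\quad\text{for every interval }I. \tag{4.1}$$

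For a suitable $C$, the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1] gives (4.1) with probability at least $1-1/n$. Hence

$$\mathbb P(\mathcal E^c)\le n^{-1}+n^{-\varepsilon/8}.$$

On $\mathcal E$, the masses $P_n(I)$ and $P(I)$ agree within a factor of two whenever either exceeds a large constant multiple of $(\log n)/n$.

To treat a given $t\ge1$, divide all observations, means and standard deviations by $\sqrt t$. This preserves (1.1) and $\mathcal E$, and it turns $K_X(t)$ into a unit-variance atom count. The lemmas below are stated in these rescaled coordinates and hold on the same event for all $t$.

Put $\ell_1=c_1\varepsilon L$ and $\ell_0=c_0\varepsilon^2L$, where $c_1$ and then $c_0$ are chosen sufficiently small. Call $P$ *heavy* if every weight is at least $n^{-\varepsilon/16}$. Call it *confined* if, after a translation, all means lie in $[-\ell_0,\ell_0]$. Both properties survive rescaling. The constant $C_*$ is chosen last. We may thus assume that $n$, $\ell_0$ and $\ell_1$ are large. Since $\varepsilon\log n\ge(\log n)^{3/4}$, fixed powers of $L$ can be absorbed into $n^{c\varepsilon}$.

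### 4.1 Sampling error

Inflation keeps the fitted density polynomially larger than $1/n$ at the sample extremes. The following estimate expresses this in terms of $a$.

**Lemma 4.1.** *If $P$ is heavy or confined, then on $\mathcal E$,*

$$a(\mu_j+\sigma_jy)\le\max\{|y|,L\}-\varepsilon L/8\qquad(1\le j\le k,\ y\in\mathbb R).$$

*Proof.* Note that $\sigma_j\le1-\varepsilon/2$. Suppose first that $P$ is confined. The interval $[-\ell_0-1,\ell_0+1]$ has empirical mass at least $1/4$. By Lemma 1.5(i), it contains a point at which $g\ge c/\ell_0$. Since $a$ is $1$-Lipschitz,

$$a(\mu_j+\sigma_jy)\le C\ell_0+(1-\varepsilon/2)|y|. \tag{4.2}$$

This proves the claim when $c_0$ is small.

Suppose next that $P$ is heavy, and by symmetry take $y\ge0$. The interval $\mu_j+\sigma_j[L/2,L/2+1/L]$ has mass at least $cw_jn^{-1/4}/L$ under $P$, and hence under $P_n$. It therefore contains a point $x_1$ with

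$$a(x_1)^2\le L^2/4+2\log(CL/w_j).$$

The weight bound gives $a(x_1)+1/L\le L/2+\varepsilon L/8$. Consequently,

$$a(\mu_j+\sigma_jy)\le L/2+\varepsilon L/8+(1-\varepsilon/2)\big(\max\{y,L\}-L/2\big),$$

which is at most $\max\{y,L\}-\varepsilon L/8$. ∎

Since $\phi(y)/g=e^{(a^2-y^2)/2}$, the lemma implies the tail bound

$$\sum_jw_j\int_{|y|\ge L}\frac{\phi(y)}{g(\mu_j+\sigma_jy)}\,dy\le\int_{|y|\ge L}e^{-\varepsilon L|y|/16}\,dy\le n^{-\varepsilon/8}. \tag{4.3}$$

We can now control the sampling error without any restriction on the test function beyond smoothness.

**Lemma 4.2.** *If $P$ is heavy or confined, then on $\mathcal E$, every continuously differentiable $h$ with $\|h\|_{1,1}<\infty$ satisfies*

$$|(P_n-P)(h/g)|\le n^{-\varepsilon/40}\|h\|_{1,1}.$$

*Moreover, $\int_Ig^{-1}dP\le6$ for every interval $I$ of length at most one.*

*Proof.* Partition $\mathbb R$ into intervals of length $1/L$. Call one of them *active* if it contains a point $\mu_j+\sigma_jy$ with $|y|\le(1+\varepsilon/16)L$. The other intervals contain no observations, and by (4.3) their total contribution is at most $n^{-\varepsilon/8}\|h\|_\infty$.

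On an active interval $I$, Lemma 4.1 gives $a\le(1-\varepsilon/16)L+1/L$. Put $g_I=\inf_Ig$. Then $g_I\ge cn^{-1+\varepsilon/16}$, and on $I$ we have $|g'|\le2Lg$ and $g\le Cg_I$. Lemma 1.5(i) gives $P_n(I)\le Cg_I$. By (4.1),

$$|(P_n-P)(I')|\le CL^2n^{-\varepsilon/32}g_I\qquad\text{for every interval }I'\subset I.$$

For $u=h/g$, we also have

$$\sup_I|u|+\int_I|u'|\le L\int_I|u|+2\int_I|u'|\le\frac{CL}{g_I}\int_I(|h|+|h'|).$$

Integration by parts bounds the contribution of $I$ by the product of these two estimates. The active intervals thus contribute at most $CL^3n^{-\varepsilon/32}\|h\|_{1,1}$ in total, which proves the first claim.

For the second, take $h=\phi(\cdot-\theta)$ with $\theta$ the midpoint of $I$, and use $D(\theta)\le1$. ∎

### 4.2 Local sparsity of the fit

Take $\tau=(1-\varepsilon)/\varepsilon$. For small $c_1$, Lemma 3.2 gives

$$\|h\|_{1,1}\le n^{\varepsilon/80}\|\phi_\tau*h\|_1\qquad(h\in V_\Lambda,\ \Lambda\text{ an }\ell_1\text{-sparse set}). \tag{4.4}$$

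Proposition 2.1 with $J=\mathbb R$, Lemma 4.2, and (4.4) cannot all hold for a nonzero $h$. Hence, if $P$ is heavy or confined, then on $\mathcal E$,

$$\operatorname{supp}(G)\text{ is }\ell_1\text{-sparse}\quad\Longrightarrow\quad|\operatorname{supp}(G)|\le k. \tag{4.5}$$

For confined mixtures, the KKT function is far from one a short distance beyond the means. This bounds the total number of atoms.

**Lemma 4.3.** *If $P$ is confined, then $|\operatorname{supp}(G)|\le\ell_1^2$ on $\mathcal E$.*

*Proof.* Let $Y$ be a large absolute multiple of $\ell_0/\varepsilon$. For $|y|\ge Y$, (4.2) gives $a(\mu_j+\sigma_jy)\le(1-\varepsilon/4)|y|$. These values of $y$ contribute at most

$$\int_{|y|\ge Y}e^{-\varepsilon y^2/8}\,dy\le\frac8{\varepsilon Y}\le\frac1{10}$$

to the mass of $g^{-1}dP$. The rest of this measure is supported in $[-2Y,2Y]$ and has mass at most $6$ per unit interval. By Lemma 4.2, $D(\theta)\le1/2$ whenever $|\theta|\ge\rho:=2Y+3$.

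All atoms therefore lie in $[-\rho,\rho]$. Lemma 1.5(iii), evaluated at $\zeta=\rho$, bounds their number by $C\rho^2\le Cc_0^2\varepsilon^2L^2$. This is at most $\ell_1^2$ for small $c_0$. ∎

For heavy mixtures, we can apply the overcounting inequality to the nearby components alone. Let $k(z)$ be the number of indices $j$ with $|\mu_j-z|\le4L$.

**Lemma 4.4.** *Suppose that $P$ is heavy and $\mathcal E$ holds. If $k(z)+1\le\ell_1^2$, then $[z-\ell_1,z+\ell_1]$ contains at most $k(z)$ atoms.*

*Proof.* Otherwise choose a set $\Lambda$ of $k(z)+1$ atoms in this interval. It is $\ell_1$-sparse. Write $P=P^{\rm near}+P^{\rm far}$, where the first term consists of the components counted by $k(z)$. Proposition 2.1 for $P^{\rm near}$ and Lemma 4.2 give a nonzero $h\in V_\Lambda$ with

$$\frac12\|\phi_\tau*h\|_1\le n^{-\varepsilon/40}\|h\|_{1,1}+\int\frac{|h|}g\,dP^{\rm far}.$$

By (4.3), the region $|x-z|\le3L$ contributes at most $n^{-\varepsilon/8}\|h\|_\infty$ to the last integral. By (3.4) and Lemma 4.2, its complement contributes at most

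$$Ce^{C\ell_1^2-9L^2/4}\|h\|_1\le n^{-1}\|h\|_1.$$

Thus $\|\phi_\tau*h\|_1\le6n^{-\varepsilon/40}\|h\|_{1,1}$, contradicting (4.4). ∎

When the means are crowded, the population may be locally indistinguishable from a mixture of the fitted kernels. In that case sampling noise itself limits the support. The empirical measure has high-frequency content that no fitted density can reproduce, whereas a dense set of atoms would force the fit to reproduce it.

**Lemma 4.5.** *If $P$ is heavy, there is an event $\mathcal E'$ of probability at least $1-n^{-1/4}$ with the following property. On $\mathcal E\cap\mathcal E'$, for every $t\ge1$, the rescaled fitted support is $C\sqrt t\,L$-sparse.*

*Proof.* In the original coordinates, put

$$\varphi_j(x)=\exp\{-(x-\mu_j)^2/2+2iL(x-\mu_j)\},\qquad\mathcal E'=\Big\{\min_j|P_n\varphi_j|\ge1/n\Big\}.$$

We have $P|\varphi_j|^2\ge w_j/2$. The real or imaginary part of $\varphi_j(X_1)$, denoted $Y$, therefore satisfies $|Y|\le1$ and $\mathbb EY^2\ge w_j/4$. If $\operatorname{Var}Y\ge w_j/8$, the Berry–Esseen theorem gives

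$$\mathbb P\{|P_n\varphi_j|<1/n\}\le C(nw_j)^{-1/2}.$$

Otherwise $(\mathbb EY)^2\ge w_j/8>\operatorname{Var}Y$, and Chebyshev's inequality bounds the same probability by $4/n$. There are at most $n^{1/16}$ components, so a union bound proves the probability estimate.

Now rescale for a given $t$, put $\rho=4\sqrt t\,L$, and translate so that $\mu_j=0$. The function $\varphi_j$ becomes

$$\varphi(x)=\mathbb Ee^{i\xi x},\qquad\xi\sim\mathcal N(2\sqrt t\,L,\ t).$$

Suppose that $[-2\rho,2\rho]$ contains more than $C\rho^2$ atoms, with $C$ large. Lemma 1.5(iii) then gives $|D(\zeta)-1|\le n^{-2}$ for $|\zeta|\le4\rho$. Let $r(dx)=g^{-1}P_n(dx)-dx$, and define

$$R(\theta)=\int\phi(x-\theta)\varphi(x)\,r(dx)=\mathbb E\big[e^{i\xi\theta-\xi^2/2}\{D(\theta+i\xi)-1\}\big].$$

The expression inside the expectation has modulus at most two. For $|\theta|\le\rho$, it follows that

$$|R(\theta)|\le n^{-2}+2\mathbb P\{|\xi|>\rho\}\le3n^{-2}.$$

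For $|\theta|>\rho$, use $|\varphi(x)|\le e^{-x^2/2}$ and the bound $|r|(I)\le4$ on unit intervals. These give $|R(\theta)|\le Ce^{-\theta^2/4}\le3n^{-2}$. Integrating against $G$ yields

$$\Big|P_n\varphi-\int\varphi g\Big|\le3n^{-2}.$$

On the other hand, $|\int\varphi g|\le\mathbb Ee^{-\xi^2/2}\le e^{-L^2}=n^{-2}$. This contradicts $\mathcal E'$.

Thus at most $C\rho^2$ atoms lie within distance $2\rho$ of any given mean. On $\mathcal E$, Lemma 1.5(i) places every atom within distance $2L+3\le\rho$ of some mean. Every interval of length $\rho$ consequently contains at most $C\rho^2$ atoms. The support is therefore $C'\rho$-sparse for an absolute constant $C'$. ∎

### 4.3 The three cases

*Proof of Theorem 1.1.* In case (a), $P$ is confined when $c_*$ is small. Lemma 4.3 and (4.5) prove the claim on $\mathcal E$.

We next prove case (c) with a small absolute constant $c_2$ in place of $c_*$. Work on $\mathcal E\cap\mathcal E'$. After rescaling, all component variances are at most $s=c_2/t$, so Proposition 2.1 applies with $\tau\le2c_2/t$. Suppose that there are $k+1$ atoms. By Lemma 4.5, they form an $\ell$-sparse set for

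$$\ell=\min\{C\sqrt t\,L,\ \sqrt{k+1}\}.$$

Here $\ell^2\le2n^{c_2}$ and $\tau\ell^2\le Cc_2\log n$. Proposition 2.1 and Lemmas 3.2 and 4.2 give

$$1\le C\ell^2e^{C\tau\ell^2}n^{-\varepsilon/40}\le Cn^{Cc_2-\varepsilon/40}.$$

Since $\varepsilon\ge1/2$, this is impossible for small $c_2$.

Fix this $c_2$ and put $t_0=1/c_2$. Assume now only the weight condition, with $c_*\le c_2$. Case (c), applied to the sample $X/\sqrt{t_0}$, gives $K_X(t)\le k$ for all $t\ge t_0$ with the required probability. It remains to consider $1\le t\le t_0$.

In case (b), the rescaled means satisfy

$$k(z)\le C\sqrt{t_0}\,c_*\varepsilon^2\log n\le\ell_1^2-1\qquad(z\in\mathbb R)$$

when $c_*$ is small. Lemma 4.4 shows that the support is $\ell_1$-sparse, and (4.5) applies.

For the final assertion, call $z\in\ell_1\mathbb Z$ *crowded* if $k(z)+1>\ell_1^2$. Each component is counted in at most $C/\varepsilon$ of the numbers $k(z)$. By Lemma 4.4, at most $Ck/\varepsilon$ atoms lie within distance $\ell_1$ of an uncrowded grid point. A maximal $9L$-separated set of crowded points has at most $2k/\ell_1^2$ elements. All remaining atoms lie within distance $10L$ of this set, and by Lemma 4.5 each of its points accounts for at most $CL^2$ of them. The total is at most $Ck/\varepsilon^2$.

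We have used a bounded number of events, each with failure probability at most $2n^{-\varepsilon/8}$. Decreasing $c_*$ and then increasing $C_*$ gives (1.2). ∎

## 5 The Critical Inflation Scale

This section proves Theorem 1.2. When $\varepsilon\ll1/\log n$, sampling noise at the extremes is no longer small relative to the fitted density, and Lemma 4.2 is unavailable. We instead use the truncation term in Proposition 2.1, which charges $h$ for its mass beyond the sample. The next lemma shows that this mass controls a layer of width $1/L$ just inside the edge.

**Lemma 5.1.** *Fix $k\ge1$ and $\gamma>0$. There is $\delta>0$ such that, for all large $L$, every $h\in V_\Lambda$ with $|\Lambda|\le k+1$ satisfies*

$$\frac{|h(0)|}L+\int_0^\infty e^{-Ly/9}\Big(|h(-y)|+\frac{|h'(-y)|}L\Big)dy\le\gamma\int_0^\infty|h|+e^{-\delta L^2}\|h\|_1.$$

*Proof.* Put $\lambda=\kappa L$, where $\kappa>0$ will depend on $k$ and $\gamma$. For some $1\le m\le k+2$, no $\theta\in\Lambda$ has $m\lambda\le|\theta|<(m+1)\lambda$. Write $h=h_1+h_2$, using the nodes with $|\theta|<m\lambda$ for $h_1$ and the others for $h_2$.

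Fix $|x|\le\lambda/10$. Apply Lemma 3.1 with $\ell=\sqrt{k+1}$, taking $\varphi=0$ on the inner discs and $\varphi=\phi(x-\cdot)$ or $\phi'(x-\cdot)$ on the outer discs. For large $L$ the two groups of discs are disjoint. The outer nodes have modulus at least $2\lambda$, so

$$|h_2(x)|+|h_2'(x)|\le e^{-\lambda^2/5}\|h\|_1\qquad(|x|\le\lambda/10). \tag{5.1}$$

Write $h_1=\phi E$. The function $y\mapsto E(y/\lambda)$ solves a monic constant-coefficient linear differential equation of order at most $2k+2$, with characteristic roots in $[-k-2,k+2]$. By compactness, the initial data of such a solution are bounded by $C_k$ times its $L^1[0,1]$ norm. Gronwall's inequality then gives

$$|h_1(x)|+\frac{|h_1'(x)|}{\lambda}\le C_k\lambda\,e^{C_k\lambda|x|}\int_0^{1/\lambda}|h_1|.$$

For small $\kappa$, the contribution of $h_1$ to the left side of the lemma is thus at most $C_k\kappa\int_0^{1/\lambda}|h_1|$. Choose $\kappa$ with $C_k\kappa\le\gamma$. By (5.1), we may interchange $h_1$ and $h$ on $[-\lambda/10,\lambda/10]$ at a cost of $Ce^{-\lambda^2/5}\|h\|_1$.

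The range $y>\lambda/10$ contributes at most $e^{-L\lambda/90}\|h\|_{1,1}$. Lemma 3.2 gives $\|h\|_{1,1}\le C_k\|h\|_1$, which completes the proof. ∎

*Proof of Theorem 1.2.* Suppose first that $\varepsilon_n=n^{-o(1)}$ fails. Along a subsequence, $\log(1/\varepsilon_n)/\log n$ converges to a limit in $(0,\infty]$. For $P=\mathcal N(0,1-\varepsilon_n)$, Theorem 1.1 and Proposition 1.2 of [VM26] state that $\mathbb P\{K_X(1)=1\}$ then converges to a number less than one. This proves necessity.

For sufficiency, fix a small $\alpha>0$. Constants in the rest of the proof may depend on $\alpha$, $M$ and $k_0$, but not on $P$ or $t$. Let $F$ and $F_n$ be the distribution functions of $P$ and $P_n$, and put $S=\min\{F,1-F\}$. Define $J=[x_-,x_+]$ by $F(x_-)=1-F(x_+)=\alpha/n$. For a suitable $A=A(\alpha)$, with probability at least $1-3\alpha$, all observations lie in $J$ and

$$|F_n-F|\le A\,(nS)^{-1/3}S\qquad\text{on }J. \tag{5.2}$$

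Indeed, if $U_n$ is the uniform empirical distribution function, then $(U_n(v)-v)/(1-v)$ is a martingale. Its maximal inequality gives

$$\mathbb P\Big\{\sup_{v\le v_0}|U_n(v)-v|>x\Big\}\le\frac{2v_0}{nx^2}\qquad(v_0\le1/2).$$

Summing over dyadic $v_0\ge\alpha/n$ in both tails bounds the failure probability of (5.2) by an absolute multiple of $A^{-2}\alpha^{-1/3}$.

Work on this event. It is invariant under rescaling, so we may take $t=1$. The argument for (4.2) gives

$$|g'(x)|/g(x)\le a(x)\le|x|+C. \tag{5.3}$$

Every component, and hence $P$, has hazard rate at least $y-M$ at each $y>M$. For large $n$, therefore,

$$nS(x)\ge\alpha e^{L(x_+-x)/3}\qquad(L/2-2\le x\le x_+). \tag{5.4}$$

We claim that

$$xS(x)\le Cg(x)\qquad(L/2\le x\le x_+). \tag{5.5}$$

The hazard bound and (5.3) give $(\log(S/g))'\le C$ on $(M,\infty)$. Thus $S(y)/g(y)\ge cS(x)/g(x)$ for $y\in[x-2,x-1]$. This unit interval contains at least $x/5$ disjoint intervals of the form $I_y=(y,y+4/x]$. The hazard bound gives $P(I_y)\ge S(y)/2$, and then (5.2) and (5.4) give $P_n(I_y)\ge S(y)/4$. By (5.3), $g\le Cg(y)$ on $I_y$. Summing, we obtain

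$$3\ge\int_{x-2}^{x-1}g^{-1}dP_n\ge c\,\frac{xS(x)}{g(x)},$$

which proves (5.5). The same estimates hold in the left tail.

Suppose now that the fit has more than $k=k(P)$ atoms. Let $h=\phi*\nu$ be supplied by Proposition 2.1, with $s=1-\varepsilon_n$ and this $J$, and put $u=h/g$. Integration by parts gives

$$\frac12\|\phi_\tau*h\|_1+\frac12\int_{J^c}|h|\le\frac\alpha n\big(|u(x_-)|+|u(x_+)|\big)+\int_J|F_n-F|\,|u'|. \tag{5.6}$$

On $J\cap[-L/2,L/2]$, we have $1/g\le n^{1/4+o(1)}$ and $|F_n-F|\le An^{-1/3}$. This region, including any endpoint of $J$ in it, contributes at most $n^{-1/13}\|h\|_{1,1}$. If $x_+>L/2$, then by (5.2)–(5.5) the rest of the right tail contributes at most

$$C\bigg\{\frac{|h(x_+)|}L+\int_0^\infty e^{-Ly/9}\Big(|h(x_+-y)|+\frac{|h'(x_+-y)|}L\Big)dy\bigg\}.$$

Apply Lemma 5.1 at $x_+$, and its reflection at $x_-$, with $\gamma$ so small that $C\gamma\le1/2$. The terms involving $\int_{J^c}|h|$ are absorbed by the left side of (5.6). For some $\delta'>0$ and all large $n$, we are left with

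$$\|\phi_\tau*h\|_1\le n^{-\delta'}\|h\|_1. \tag{5.7}$$

Every dilation of a set of $k+1$ points is $\sqrt{k+1}$-sparse. Hence (3.3) gives $\|\phi_{v/2}*\nu\|_1\le C\|\phi_v*\nu\|_1$ for every $v>0$. Since $\phi_\tau*h=\phi_{1/\varepsilon_n}*\nu$, iterating this inequality $\lceil\log_2(1/\varepsilon_n)\rceil$ times yields

$$\|\phi_\tau*h\|_1\ge(\varepsilon_n/2)^C\|h\|_1=n^{-o(1)}\|h\|_1.$$

This contradicts (5.7). The overcounting probability is therefore at most $3\alpha$ for all large $n$, uniformly over $\mathcal P_n$. Since $\alpha$ was arbitrary, the theorem follows. ∎

## 6 Exact Recovery

This section proves Corollary 1.3. The two theorems supply the upper bounds, so it remains to find an atom near each true mean.

*Proof of Corollary 1.3.* In part (1), the means are $1$-separated, so condition (b) holds for large $C_*$. Thus $K_X(1)\le k$ on $\mathcal E$.

Let $g(x_0)=\max g$. Since $D=1$ on the support of $G$,

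$$g(x_0)=\int\frac1{g(x)}\Big\{\int\phi(x_0-\theta)\phi(x-\theta)\,G(d\theta)\Big\}P_n(dx).$$

The expression in braces is at most $g(x)$. It also equals $\phi_2(x-x_0)(\phi_{1/2}*G)((x+x_0)/2)$, which is at most $\sqrt2\,\phi_2(x-x_0)g(x_0)$. Use the first bound near $x_0$ and the second elsewhere. Lemma 1.5(i) then gives an absolute $A$ such that

$$g(x_0)\le P_n[x_0-A,x_0+A]+g(x_0)/2.$$

Separation and (4.1) imply $\max g\le Cw_{\max}$. In particular, $G$ has mass at most $Cw_{\max}$ on each unit interval.

If no atom is at distance less than $\Delta/2$ from $\mu_j$, then $g\le Cw_{\max}e^{-\Delta^2/32}$ on $[\mu_j-1,\mu_j+1]$. This interval has empirical mass at least $w_j/4$, so Lemma 1.5(i) gives

$$w_j\le Cw_{\max}e^{-\Delta^2/32}.$$

This contradicts the separation assumption and proves (1).

For (2), rescale the data to have component variance $1-\varepsilon_n$. Theorem 1.2 shows that, with probability tending to one, there are at most $k$ atoms at the fitted variance $\widehat t=\widehat\sigma^2/(1-\varepsilon_n)$.

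For the reverse inequality, let $G_0$ be the true mixing measure. Pairs consisting of a subprobability measure and a variance in $[\sigma^2,2\sigma^2]$ form a compact space under vague convergence. On this space the log-density at each point is upper semicontinuous and uniformly bounded above. Its expectation has the unique maximizer $(G_0,\sigma^2)$, because $G_0$ has no nontrivial Gaussian convolution factor. The average log-likelihood of $(\widehat G_{X,\widehat t},\widehat t)$ is at least that of $(G_0,\widehat t)$, and hence at least that of $(G_0,\sigma^2)$ minus $o_{\mathbb P}(1)$. Wald's consistency theorem [vdV98, Theorem 5.14] gives $\widehat G_{X,\widehat t}\to G_0$ in probability. Each of $k$ fixed disjoint neighborhoods of the means therefore contains an atom with probability tending to one. ∎

## A Light Components and the Plane

We prove Proposition 1.4. In the first example, the largest deviation in the whole sample is too large for the small cluster that contains it.

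*Proof of Proposition 1.4(1).* With probability tending to one, the following hold. Each component supplies $n_j\in[1,2n^{1-\beta}]$ observations, whose average is within distance one of its mean. Every observation is within distance $L$ of its mean. Some observation $X_*$ is at distance $(1-o(1))\sqrt{1-\varepsilon}\,L$ from its mean.

The inequality $D(X_i)\le1$ gives $g(X_i)\ge\phi(0)/n$, so each observation has an atom within distance $L$. If there are at most $k$ atoms, there is thus exactly one atom $\theta_j$ near each mean. At any observation from component $j$, the other atoms account for a fraction at most $e^{-n}$ of $g$. The equations $D(\theta_j)=1$ and $D'(\theta_j)=0$ then show that $\theta_j=jn+O(1)$ and that its mass is $(1+o(1))n_j/n$. Consequently,

$$D(X_*)\ge\frac{\phi(0)}{ng(X_*)}\ge n^{\beta-\varepsilon-o(1)}>1,$$

a contradiction. ∎

The planar example uses an equilateral triangle, the configuration with which Soloff, Guntuboyina and Sen [SGS25] exhibit nonuniqueness of the multivariate NPMLE.

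*Proof of Proposition 1.4(2).* Let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$, and put

$$P_\rho=\frac13\sum_{j=1}^3\mathcal N\big(\rho e_j,(1-\varepsilon)I\big).$$

The population log-likelihood for identity-covariance kernels has a maximizer $G_\rho$ by vague compactness. It is unique by strict concavity and identifiability, and so it is invariant under rotation by $2\pi/3$. As in Section 6, Wald's theorem shows that the NPMLE converges to $G_\rho$. It suffices to find $\rho$ for which $G_\rho$ has at least four support points. An invariant probability measure with at most three support points is either $\delta_0$ or uniform on one nontrivial orbit.

The population KKT function of $\delta_0$ is

$$e^{-\varepsilon|\theta|^2/2}\,m(\rho\theta),\qquad m(y)=\frac13\sum_{j=1}^3e^{y\cdot e_j}.$$

Let $v=\sup_{y\ne0}2\log m(y)/|y|^2$, which is finite. The expansion $\log m(re_1)=r^2/4+r^3/24+O(r^4)$ shows that $v>1/2$. The measure $\delta_0$ is optimal exactly when $\rho\le\rho_c:=\sqrt{\varepsilon/v}$. At $\rho=\rho_c$, the Hessian of its KKT function at the origin is $(\rho_c^2/2-\varepsilon)I$, which is negative definite.

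Suppose that $G_\rho$ is uniform on one nontrivial orbit along a sequence $\rho\downarrow\rho_c$. The orbit radii are bounded, since otherwise the log-likelihood would tend to $-\infty$. Every subsequential limit is optimal at $\rho_c$, so the radii tend to zero. By dominated convergence, the KKT functions of $G_\rho$ converge in $C^2$ near the origin to that of $\delta_0$ at $\rho_c$. They are thus eventually strictly concave on a fixed neighborhood of the origin, and cannot have three maximizers there. This contradiction shows that $G_\rho$ has at least four support points for all $\rho$ slightly larger than $\rho_c$. ∎
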